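# Over-the-air Mixing among Cluster-heads: One Channel Use Is Worth Four Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered wireless federated learning, $C$ cluster-heads replace the server and combine their models through a mixing matrix, at a cost of up to $C(C-1)$ channel uses per round. We ask how well any mixing matrix can mix if it must be realised in $r$ channel uses. For i.i.d. Rayleigh fading and large $C$, we show that the optimal contraction factor is asymptotic to $1/\sqrt r$ as $r$ grows. This is the value for an interference-free Ramanujan graph of degree $4r$. It is attained with single antennas, bounded energy, and row and column sums exactly equal to one. No path-loss profile of bounded dynamic range improves the constant. The optimal weights are complex. If the received signals must be aligned to real weights, the best spectral gap is only $\Theta(r/C)$.

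## I. Introduction

Wireless devices collect data that is often too large or too sensitive to upload. Federated learning (FL) lets them train a common model by exchanging parameters. With over-the-air (OTA) aggregation, each client inverts its channel to a server, and one simultaneous transmission delivers the sum of all updates [2].

Without a server, each device averages the models of other devices according to a mixing matrix. A transmitter now faces many receivers and cannot invert all of its channels at once. Madhan-Sohini, Dominic, Shah and Prasad [1] conclude that mixing requires orthogonal links. Their clustered wireless FL (CWFL) therefore restricts mixing to $C$ cluster-heads, which spend up to $C(C-1)$ channel uses on it.

Scheduled OTA schemes [3]–[5] reduce the cost to $O(C)$, and recent work adds reliable backhaul between the heads [6]. Chen and Malitsky [7] introduced the multi-slot precoding model that we use. They observed that realising prescribed weights is a matrix factorisation problem, and solved it numerically. Interference alignment can separate clusters, using very long blocks over varying channels [8]. Non-coherent schemes [9], [10] avoid scheduling, but realise the mixing step only in expectation and rely on small consensus steps to control the error.

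Consensus does not require any particular matrix. It requires one that preserves the average and contracts disagreement. This suggests a question about the second phase of CWFL: *what is the best mixing matrix that the heads can realise in $r$ channel uses?* For wired networks with $d$ links per node, the corresponding benchmark is the Alon–Boppana value $2\sqrt{d-1}/d$, attained by Ramanujan graphs [11], [12]. We know of no OTA counterpart.

**Contributions:** We answer this question as follows.

- Under i.i.d. Rayleigh fading, we construct an exact mixing matrix with contraction factor $r^{-1/2}+O(\sqrt{\ln r}/r)$. A fixed contraction thus costs $O(1)$ channel uses, compared with $O(C^2)$ in [1] and $O(C)$ in [3]–[5].
- We prove the asymptotically matching lower bound $1/(1+\sqrt r)$, allowing unlimited power and any path losses of bounded dynamic range. A bound of the same order holds for arbitrary gains.
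- We show that real weights force all exchanges to involve one of at most $8r$ heads, so that the best spectral gap is $\Theta(r/C)$.

The obstacle identified in [1] is therefore caused by phase alignment. Our scheme leaves the individual phases almost random and controls their row and column sums.

## II. System Model

### A. Wireless Consensus among Cluster-heads

Head $j\in[C]$ holds a model $\theta_j$, with pairs of real parameters packed into complex coordinates of at most unit power. As in [1], one channel use carries one model vector, and no head relays within the mixing phase. Heads have one antenna and are full-duplex, as in [3]. Section V treats half-duplex heads.

The channel $h_{ij}$ from $j$ to $i$ is known and constant over $r\le C$ uses. Given precoders $a_j\in\mathbb C^r$, head $i$ receives in use $t$
$$y_{it}=\sqrt P\sum_{j\ne i}h_{ij}a_{jt}\theta_j+n_{it},\qquad n_{it}\sim\mathcal{CN}(0,N_0I).$$
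It applies a combiner $b_i\in\mathbb C^r$ and a self-weight $W_{ii}$ to form
$$\bar\theta_i=W_{ii}\theta_i+P^{-1/2}\sum_tb_{it}y_{it}=\sum_jW_{ij}\theta_j+\tilde n_i .$$
The noise $\tilde n_i$ has variance $N_0\|b_i\|^2/P$ per coordinate, and
$$W_{ij}=h_{ij}R_{ij}\quad(i\ne j),\qquad R_{ij}=b_i^Ta_j. \tag{1}$$
We call $W$ *$r$-realisable* if $W_{ij}=h_{ij}R_{ij}$ off the diagonal for some $R$ of rank at most $r$.

### B. Over-the-Air Mixing Matrices

A *mixing matrix* is a complex matrix whose rows and columns all sum to one. The self-weight is included in this sum, whereas the decoding rule of [1] adds it separately.

Let $\Pi=I-\mathbf 1\mathbf 1^T/C$. Apart from noise, a mixing matrix preserves the average model and contracts disagreement by the per-step factor [13]
$$\lambda(W)=\|W-\mathbf 1\mathbf 1^T/C\|=\|\Pi W\Pi\|,$$
where $\|\cdot\|$ is the operator norm. Let $\lambda_r$ be the infimum of $\lambda(W)$ over $r$-realisable mixing matrices. The identity matrix shows that $\lambda_r\le1$.

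We record two inequalities. Let $J\subseteq[C]$ omit $k$ heads, and write $\lambda=\lambda(W)$. Then
$$\Big|\mathbf 1_J^TW\mathbf 1_J-\frac{|J|^2}{C}\Big|\le\lambda\|\Pi\mathbf 1_J\|^2=\frac{\lambda|J|k}{C},\qquad |W_{ii}|\le\frac{1+\lambda(C-1)}C .$$
Hence
$$\Big|\sum_{i,j\in J,\ i\ne j}W_{ij}\Big|\ge\frac{|J|}{C}\big[(C-1-k)-\lambda(C-1+k)\big]. \tag{2}$$
Next, let $\circ$ be the entrywise product, and let $A,B$ have rows $a_j^T,b_i^T$. Expanding $BA^T$ into rank-one terms and applying Cauchy–Schwarz gives, for any matrix $Y$,
$$\|Y\circ(BA^T)\|\le\|Y\|\max_i\|b_i\|\max_j\|a_j\|. \tag{3}$$

A *Ginibre matrix* has i.i.d. $\mathcal{CN}(0,1)$ entries. *Rayleigh fading* means $h_{ij}=g_{ij}z_{ij}$, with $Z$ Ginibre and deterministic path gains $g_{ij}$. Both "w.h.p." and $o(\cdot)$ refer to convergence in probability as $C\to\infty$ with $r$ fixed.

## III. Singular-Vector Mixing

In this section all $g_{ij}=1$. Since self-weights are free, we may draw artificial entries $h_{ii}$ so that $H$ is Ginibre, and look for a matrix $W=H\circ R$.

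The scheme has two phases. In the first, the heads transmit and combine along the leading singular vectors of $H$. The second uses an absolute constant number $r_0$ of channel uses to make all row and column sums exact.

Put $\ell=r-r_0$ and $\eta=2\sqrt{\ln\ell/\ell}$, with $r$ large enough that $\eta\le1/2$. Let $U,V\in\mathbb C^{C\times\ell}$ contain the left and right singular vectors for the largest singular values $\sigma_1,\dots,\sigma_\ell$ of $H$. Let $u_i^T$ and $v_j^T$ be the rows of $\sqrt C\,U$ and $\sqrt C\,V$. Define
$$p_i=\max\Big(\frac{\|u_i\|^2}{\ell},1-\eta\Big),\qquad q_j=\max\Big(\frac{\|v_j\|^2}{\ell},1-\eta\Big),$$
$$a_j^0=\frac{v_j}{\sqrt\ell\,q_j},\qquad b_i^0=\frac{\bar u_i}{2\sqrt{\ell C}\,p_i},\qquad R^0_{ij}=\frac{u_i^*v_j}{2\ell\sqrt C\,p_iq_j}. \tag{4}$$
These vectors satisfy
$$\|a_j^0\|^2\le\frac1{1-\eta},\qquad\|b_i^0\|^2\le\frac1{4C(1-\eta)}. \tag{5}$$

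> **Algorithm 1: Singular-vector mixing**
>
> **Input:** channel matrix $H$ and budget $r$. **Output:** an $r$-realisable mixing matrix.
>
> 1. Form $W^0=H\circ R^0$ and $\mu=\mathbf 1^TW^0\mathbf 1/C$.
> 2. Compute the zero-sum defects $\alpha=\mathbf 1-W^0\mathbf 1/\mu$ and $\beta=\mathbf 1-(W^0)^T\mathbf 1/\mu$.
> 3. Obtain $A,B$ from Lemma 1 and return $W=W^0/\mu+H\circ(BA^T)$.

**Lemma 1 (Exact correction).** *There is an absolute constant $r_0$ for which the following holds w.h.p. For all zero-sum $\alpha,\beta\in\mathbb C^C$, there are $A,B\in\mathbb C^{C\times r_0}$ with*
$$|A_{jt}|\le1,\qquad|B_{it}|\le48(\|\alpha\|+\|\beta\|)/C,$$
*such that $H\circ(BA^T)$ has row sums $\alpha$ and column sums $\beta$.*

*Proof.* We use a Kashin-type representation [14]. By transposing, rescaling the factors and adding, it suffices to treat $\alpha=0$.

Let $m=\lfloor\vartheta C\rfloor$ for a small absolute constant $\vartheta$. Fix disjoint sets $S_1,S_2$ of size $m$, and let $\mathcal Z$ be the space of zero-sum vectors supported on their union. Put $f_{it}=\sum_{j\in S_t}h_{ij}$ and $f_i=(f_{i1},f_{i2})$. Define i.i.d. vectors $\xi_i\in\mathcal Z$ by
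$$\xi_{ij}=h_{ij}f_{i2}/\|f_i\|\quad(j\in S_1),\qquad \xi_{ij}=-h_{ij}f_{i1}/\|f_i\|\quad(j\in S_2).$$

Write a unit vector $x\in\mathcal Z$ as $x_1+x_2+x_0(\mathbf 1_{S_1}-\mathbf 1_{S_2})/\sqrt{2m}$, where $x_t$ is zero-sum and supported on $S_t$. The inner products of row $i$ of $H$ with $x_1$ and $x_2$ are independent of each other and of $f_i$. Also $\mathbb E[|f_{i1}f_{i2}|^2/\|f_i\|^2]=m/3$. Therefore
$$\mathbb E|x^*\xi_i|^2=\tfrac12\|x_1\|^2+\tfrac12\|x_2\|^2+\tfrac23|x_0|^2\ge\tfrac12 .$$
By Cauchy–Schwarz, $|x^*\xi_i|^2\le\sum_t|\sum_{j\in S_t}\bar x_jh_{ij}|^2$, which is a convex combination of two unit exponentials. Thus $|x^*\xi_i|$ is uniformly sub-Gaussian and has fourth moment at most $2$. By Hölder's inequality its mean lies in $[1/4,1]$.

The seminorm $Q(x)=C^{-1}\sum_i|x^*\xi_i|$ therefore lies in $[1/8,2]$ except with probability $2e^{-cC}$, for an absolute $c>0$. The unit sphere of $\mathcal Z$ has a $1/64$-net of size at most $129^{4m}$. For small $\vartheta$, a union bound gives w.h.p. first $Q\le4$ and then $Q\ge1/16$ on the whole sphere.

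The convex set $\{\sum_iw_i\xi_i:|w_i|\le1\}$ has support function $CQ$. Hence every $\beta\in\mathcal Z$ equals $\sum_iw_i\xi_i$ with $|w_i|\le16\|\beta\|/C$. Take $A=[\mathbf 1_{S_1},\mathbf 1_{S_2}]$, and let row $i$ of $B$ be $w_i(f_{i2},-f_{i1})/\|f_i\|$. The rows of $H\circ(BA^T)$ are then $w_i\xi_i^T$, so its row sums vanish and its column sums are $\beta$.

For general $\beta$, keep $S_1$ fixed and let $S_2$ run through $O(1/\vartheta)$ sets covering its complement. Cut $\beta$ into disjoint pieces, each supported on one set $S_1\cup S_2$. From each piece subtract its sum times $\mathbf 1_{S_1}/m$. The new pieces are zero-sum, add up to $\beta$, and have norm at most $3\|\beta\|$. Each costs two channel uses. ∎

## IV. Convergence of Over-the-Air Mixing

We use Gaussian concentration and two published facts about a Ginibre matrix $Z$.

- **(F1)** The singular values of $Z/\sqrt C$ converge to the quarter-circle law on $[0,2]$, and the largest converges to $2$ [15].
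- **(F2)** Let a deterministic matrix $X$ have rows and columns of Euclidean norm at most $s$, and entries of modulus at most $s_*$. Then $\mathbb E\|Z\circ X\|\le2s+O(\sqrt{ss_*}\,\ln^{3/4}C)$. This is [16, Theorem 1.2] applied to the Hermitian dilation.

**Theorem 1.** *Assume Rayleigh fading and fix $r$.*

*(a) Suppose $\gamma\le g_{ij}\le1$ for a fixed $\gamma>0$. For every $\epsilon>0$, w.h.p.*
$$\lambda_r\ge\frac1{1+\sqrt r}-\epsilon .$$

*(b) Suppose $g_{ij}=1$ and $r$ exceeds an absolute constant. W.h.p., Algorithm 1 returns a mixing matrix with*
$$\lambda(W)\le\frac1{\sqrt r}+O\Big(\frac{\sqrt{\ln r}}r\Big),$$
*realised with $\|a_j\|\le1$ and $\|b_i\|\le C^{-1/2}$ at every head. The implied constant is absolute.*

*Proof of (a).* We show that unit row sums force a certain amount of energy into the weights, and that this energy forces a large singular value. Lemmas 2–4 appear at the end of the section. Every high-probability event below is uniform in $W$.

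Let $W$ be an $r$-realisable mixing matrix with $\lambda=\lambda(W)\le1$, so that $\|W\|_F^2\le C$. Take $\epsilon$ small and put $\delta=\epsilon^2/(4r)$. W.h.p., at most $\delta C^2/2$ positions are diagonal or have $|z_{ij}|^2<\delta/4$. At most $\delta C^2/2$ positions have $|W_{ij}|^2>2/(\delta C)$. At every other position, $|R_{ij}|\le3/(\gamma\delta\sqrt C)$.

Lemma 2 gives a set $J$ omitting at most $\epsilon C$ heads. After zeroing $R$ outside $J\times J$, we can write it as $BA^T$ with $|B_{it}|\le1$ and $|A_{jt}|\le M/\sqrt C$, where $M=3r/(\gamma\delta)$. Let $G=(g_{ij})$ with its diagonal set to zero, and put
$$X=G\circ(BA^T),\qquad s=\|X\|_F/\sqrt C .$$
The restriction of $W-\mathbf 1\mathbf 1^T/C$ to $J\times J$ equals $Z\circ X+D-\mathbf 1_J\mathbf 1_J^T/C$, where $D$ is diagonal and $|D_{ii}|\le2$. Lemma 3 gives
$$2s\le\lambda+\epsilon .$$
On the other hand, (2) and Lemma 4 give
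$$(1-\epsilon)(1-\lambda-2\epsilon-1/C)\le\frac1C\Big|\sum_{i,j}z_{ij}X_{ij}\Big|\le(2+\epsilon)\sqrt r\,s .$$
Together these yield $1-\lambda\le\sqrt r\,\lambda+O(\epsilon\sqrt r)$. Since $\epsilon$ is arbitrary, (a) follows. ∎

*Proof of (b).* All implied constants in this proof are absolute.

*Step 1: separating the channel from the precoders.* The left and right singular bases of $H$ may be taken to be independent Haar unitaries, independent of the singular values. Replace the top $\ell$ singular values by $2\sqrt C$, and the others by those of an independent Ginibre matrix of order $C-\ell$. By (F1), this changes $H$ by $o(\sqrt C)$ in norm.

On an enlarged probability space, the new matrix equals $2\sqrt C\,UV^*+(I-UU^*)Z(I-VV^*)$, where $Z$ now denotes a Ginibre matrix independent of $(U,V)$. Since $U^*ZV$ is bounded in probability,
$$H=Z+2\sqrt C\,UV^*-U(Z^*U)^*-(ZV)V^*+o(\sqrt C). \tag{6}$$
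By (3) and (5), the error term contributes $o(1)$ to $W^0$ in norm.

*Step 2: the Gaussian term.* Since $\sum_jv_jv_j^*=CI$,
$$\sum_j|R^0_{ij}|^2\le\frac{\|u_i\|^2}{4\ell^2p_i^2(1-\eta)^2}\le\frac1{4\ell(1-\eta)^3}.$$
The same holds for columns, and $|R^0_{ij}|\le C^{-1/2}$ by (5). Conditioning on $(U,V)$ and using (F2) and concentration, we get
$$\|Z\circ R^0\|\le\ell^{-1/2}(1-\eta)^{-3/2}+o(1).$$

*Step 3: the low-rank terms.* Let $x_j^T$ and $y_i^T$ be the rows of $Z^*U$ and $ZV$. Each of these two matrices is standard Gaussian and independent of $(U,V)$. Each of the three middle terms of (6), multiplied entrywise by $R^0$, has entries
$$\frac{c}{\ell C}\operatorname{tr}(F_iK_j^*),\qquad F_i=\frac{w_iu_i^*}{p_i},\qquad K_j=\frac{w_j'v_j^*}{q_j},$$
where $|c|\le1$ and $(w_i,w'_j)$ is $(u_i,v_j)$, $(u_i,x_j)$ or $(y_i,v_j)$.

Multiplication by $\Pi$ on both sides centres the families $(F_i)$ and $(K_j)$. The resulting norm is at most $\ell^{-1}(\|\mathrm{Cov}\,F\|\,\|\mathrm{Cov}\,K\|)^{1/2}$, where Cov is the empirical covariance operator on $\mathbb C^{\ell\times\ell}$.

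Each of $U,V$ has the law of $\Gamma(\Gamma^*\Gamma)^{-1/2}$ for a Gaussian $C\times\ell$ matrix $\Gamma$, and $\Gamma^*\Gamma/C\to I$. By the law of large numbers, these covariances converge to that of $uu^*/p$ or $xu^*/p$. Here $u,x$ are independent standard Gaussian vectors in $\mathbb C^\ell$, and $p=\max(\|u\|^2/\ell,1-\eta)\ge1/2$. We test them against a matrix $Y$ with $\|Y\|_F=1$:

- We always have $\mathbb E|u^*Yx/p|^2\le4$.
- If $Y$ is traceless, then $\mathbb E|u^*Yu/p|^2\le4\,\mathbb E|u^*Yu|^2=4$.
- If $Y=I/\sqrt\ell$, then $u^*Yu/p$ is a $2/\sqrt\ell$-Lipschitz function of $\|u\|^2$, so its variance is at most $4$.

Both limiting covariances thus have norm at most $8$. Combining the three steps, w.h.p.
$$\|\Pi W^0\Pi\|\le\ell^{-1/2}(1-\eta)^{-3/2}+O(1/\ell). \tag{7}$$

*Step 4: the defects.* Write $\|x\|_{\rm av}=\|x\|/\sqrt C$, and let $p,q$ now be the vectors $(p_i),(q_j)$. The singular vector equations give
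$$(W^0q)_i=\frac{\sum_t\sigma_t|u_{it}|^2}{2\ell\sqrt C\,p_i}=\frac{\|u_i\|^2}{\ell p_i}+o(1),$$
uniformly in $i$. The last ratio lies in $[0,1]$ and equals $1$ unless $\|u_i\|^2<(1-\eta)\ell$. By the Gamma lower-tail bound, the fraction of such $i$ is at most $e^{-\ell\eta^2/2}+o(1)=\ell^{-2}+o(1)$. Hence $\|W^0q-\mathbf 1\|_{\rm av}=O(1/\ell)$.

The numbers $\|v_j\|^2/\ell$ have mean $1$ and empirical variance $1/\ell+o(1)$. Together with the same tail bound, this shows that $q$ has mean $\bar q=1+O(\ell^{-2})$ and that $\|\Pi q\|_{\rm av}=O(\ell^{-1/2})$. From (7) and
$$\bar q\,\Pi W^0\mathbf 1=\Pi(W^0q-\mathbf 1)-\Pi W^0\Pi q,$$
we obtain $\|\Pi W^0\mathbf 1\|_{\rm av}=O(1/\ell)$. The same argument with $p$ gives $\|\Pi(W^0)^T\mathbf 1\|_{\rm av}=O(1/\ell)$. Finally,
$$C^{-1}\mathbf 1^TW^0q=\mu\bar q+C^{-1}\big(\Pi(W^0)^T\mathbf 1\big)^T\Pi q$$
gives $\mu=1+O(1/\ell)$. Thus $\|\alpha\|+\|\beta\|=O(\sqrt C/\ell)$.

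*Step 5: correction and power.* Lemma 1 now gives $|B_{it}|=O(1/(\ell\sqrt C))$. By (3) and (F1), the correction has norm $O(1/\ell)$. The output has exact row and column sums, and (7) gives the stated bound on $\lambda(W)$.

Append the rows of $A/\sqrt\ell$ to the precoders $a_j^0$, and the rows of $\sqrt\ell\,B$ to the combiners $b_i^0/\mu$. By (5), $\|a_j\|^2\le1+O(\eta)$ and $\|b_i\|^2\le(1+O(\eta))/(4C)$. For large $r$, a common rescaling gives the stated limits. ∎

The next theorem holds for every $C\ge2$ and makes no assumption on the dynamic range.

**Theorem 2.** *Let $h_{ij}=g_{ij}\omega_{ij}$, where the $g_{ij}\ge0$ are arbitrary and the $\omega_{ij}$ are independent and uniform on the unit circle.*

*(a) We have*
$$\mathbb E\lambda_r^2\ge\frac1{1+16r/\pi}-\frac1C .$$

*(b) Suppose all $g_{ij}>0$. Almost surely, every real $r$-realisable matrix has all its nonzero off-diagonal entries in the rows and columns of at most $8r$ heads. If it is a mixing matrix, then*
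$$1-\lambda(W)\le16r/C .$$
*Conversely, some symmetric nonnegative $r$-realisable mixing matrix has $1-\lambda(W)\ge\lfloor r/2\rfloor/C$.*

Conditioning on the magnitudes shows that this includes Rayleigh fading.

*Proof of (a).* Give $G$ a zero diagonal, and let $\Phi_G$ be the convex function of Lemma 4. Realise $\Omega=(\omega_{ij})$ as the phases of a Ginibre matrix $Z$. Since $\mathbb E[Z\mid\Omega]=\frac{\sqrt\pi}2\Omega$, Jensen's inequality and Lemma 4 give $\mathbb E\Phi_G(\Omega)\le16rC/\pi$.

Split the sum of the entries of $W$ into its diagonal and off-diagonal parts. Cauchy–Schwarz gives
$$C^2=\Big|\sum_{i,j}W_{ij}\Big|^2\le(C+\Phi_G(\Omega))\|W\|_F^2\le(C+\Phi_G(\Omega))(1+C\lambda(W)^2).$$
Take the infimum over $W$, and apply Jensen's inequality to $x\mapsto1/(C+x)$. ∎

*Proof of (b).* Let $R$ realise a real matrix $W$. Choose $S,T\subseteq[C]$ minimising
$$|S^c|+|T^c|+8\rho,\qquad\rho=\operatorname{rank}R_{S,T}.$$
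The minimum is at most $8r$. Minimality also gives
$$|S\setminus S'|\ge8(\rho-\operatorname{rank}R_{S',T})\quad\text{for all }S'\subseteq S.$$
By Edmonds' base-packing theorem [17], this is exactly the condition for the rows of $R_{S,T}$ to contain eight disjoint bases of their span. The same holds for the columns.

Let $E$ be the set of positions $(i,j)\in S\times T$ with $i\ne j$ and $R_{ij}\neq0$. We claim that $|E|\le8\rho$, which is clear if $\rho=0$. Otherwise, some row basis $S_0$ and some column basis $T_0$ each contain at most $|E|/8$ positions of $E$. Each also contains at most $\rho$ diagonal positions. The identity
$$R_{S,T}=R_{S,T_0}R_{S_0,T_0}^{-1}R_{S_0,T}$$
therefore expresses $R_{S,T}$ smoothly in at most $|E|/2+4\rho$ real parameters.

Since $W$ is real, $\bar h_{ij}/h_{ij}=R_{ij}/\bar R_{ij}$ on $E$. For a fixed choice of $(S,T,S_0,T_0,E)$, the left side is uniform on a torus of dimension $|E|$. If $|E|>8\rho$, the right side is confined to a smooth image of a space of lower dimension, which is a null set. There are finitely many choices, so almost surely the claim holds for all $R$.

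Take the heads in $S^c\cup T^c$, together with one endpoint of each position in $E$. These $k\le8r$ heads meet every nonzero off-diagonal entry. The bound on $\lambda$ is trivial if $8r\ge C$. Otherwise, apply (2) to the remaining heads. Its left side vanishes, so
$$\lambda(W)\ge\frac{C-1-k}{C-1+k}\ge1-\frac{2k}C .$$

For the converse, join each of $k=\lfloor r/2\rfloor$ heads to all other heads, and let $L$ be the Laplacian of this graph. On $\mathbf 1^\perp$ its eigenvalues lie in $\{k,C\}$. The off-diagonal entries of $W=I-L/C$ lie in $k$ rows and $k$ columns, so $W$ is $2k$-realisable. ∎

We now prove the remaining lemmas.

**Lemma 2 (Removing large entries).** *Let $R\in\mathbb C^{C\times C}$ have rank at most $r$ and at most $\delta C^2$ entries of modulus above $\tau$. There is a set $J$ with $|J|\ge(1-2\sqrt{r\delta})C$ such that $R_{J,J}=BA^T$, where $A,B$ have $r$ columns, $|B_{it}|\le1$ and $|A_{jt}|\le r\tau$.*

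*Proof.* By Cramer's rule, a basis of maximal volume within a finite list of vectors expresses every member of the list with coefficients of modulus at most $1$.

Draw $n=\lfloor\sqrt{r/\delta}\rfloor$ rows independently and uniformly. Call a row good if it is such a combination of at most $r$ drawn rows. Among any $n+1$ rows, at most $r$ fail to be good relative to the other $n$. By exchangeability, the expected fraction of bad rows is at most $r/(n+1)\le\sqrt{r\delta}$.

Call a column good if its entries in the drawn rows have modulus at most $\tau$. The expected fraction of bad columns is at most $n\delta\le\sqrt{r\delta}$.

For some draw, the set $J$ of indices good in both senses has the required size, and $|R_{ij}|\le r\tau$ on $J\times J$. A basis of maximal volume among the rows of $R_{J,J}$ gives the factorisation. ∎

**Lemma 3 (Uniform lower bound on the norm).** *Fix $r,M,\epsilon$, and let $G$ be deterministic with entries in $[0,1]$. W.h.p.,*
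$$\|Z\circ X+D-\mathbf 1_J\mathbf 1_J^T/C\|\ge2\|X\|_F/\sqrt C-\epsilon$$
*simultaneously for all sets $J$, all diagonal $D$ with $|D_{ii}|\le2$, and all $X=G\circ(BA^T)$ with $A,B\in\mathbb C^{C\times r}$, $|B_{it}|\le1$ and $|A_{jt}|\le M/\sqrt C$.*

*Proof.* We adapt the moment proof of the Alon–Boppana bound [11]. The norm $N(Y)=(C^{-1}\operatorname{tr}(YY^*)^k)^{1/(2k)}$ is at most $\|Y\|$ and at most $C^{-1/(2k)}\|Y\|_F$. First fix $X$ and $Y_0=D-\mathbf 1_J\mathbf 1_J^T/C$, and put $s=\|X\|_F/\sqrt C\le rM$.

All terms in Wick's expansion of $C\,\mathbb EN(Z\circ X)^{2k}$ are nonnegative. The number of non-crossing pairings is the Catalan number $\mathrm{Cat}_k$. Each corresponds to a tree with $k$ edges, whose vertices are coloured as rows and columns, and contributes
$$\sum_{\phi}\ \prod_{\text{edges }(a,b)}|X_{\phi(a)\phi(b)}|^2\ \ge\ C^{k+1}\big(\|X\|_F^2/C^2\big)^k=Cs^{2k}.$$
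Here $\phi$ ranges over all maps from the vertices to $[C]$, and the inequality is Sidorenko's inequality for trees [18]. Convexity and the symmetry $Z\mapsto-Z$ then give
$$\mathbb EN(Z\circ X+Y_0)^{2k}\ge\mathbb EN(Z\circ X)^{2k}\ge\mathrm{Cat}_k\,s^{2k}.$$

Fix $k$ with $(2-\mathrm{Cat}_k^{1/(2k)})rM\le\epsilon/4$. The function $Z\mapsto N(Z\circ X+Y_0)$ has Lipschitz constant at most $rMC^{-1/2-1/(2k)}$. By Gaussian concentration, its mean and its $L^{2k}$ norm differ by $o(1)$, and it is at least $2s-\epsilon/2$ except with probability $\exp(-cC^{1+1/k})$. Here $c>0$ depends only on $r,M,\epsilon$.

This permits a union bound over all $J$ and over grids of any fixed mesh $\Delta$ for the entries of $B$, $\sqrt CA$ and $D$, since there are only $e^{O(C)}$ choices. By (F2) and concentration, $\|Z\circ G\|\le3\sqrt C$ w.h.p. By (3), rounding to the grid then changes both sides of the claimed inequality by $O_{r,M}(\Delta)$. Take $\Delta$ small. ∎

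**Lemma 4 (Bounding the coherent sum).** *For a nonnegative matrix $G$, let*
$$\Phi_G(Z)=\sup_{\operatorname{rank}R\le r}\frac{|\sum_{i,j}z_{ij}g_{ij}R_{ij}|^2}{\|G\circ R\|_F^2},$$
*with $0/0=0$. For Ginibre $Z$, this is stochastically dominated by $\sigma_1^2(Z)+\dots+\sigma_r^2(Z)$. In particular, $\Phi_G(Z)\le(4+o(1))rC$ and $\mathbb E\Phi_G(Z)\le4rC$.*

*Proof.* We count polynomials that vanish to high order, borrowing the viewpoint of partial Bergman kernels [19]. Since $\Phi_G$ is lower semicontinuous in $G$, Fatou's lemma lets us assume that all $g_{ij}>0$. The cone $\mathcal V=\{G\circ R:\operatorname{rank}R\le r\}$ is then an invertible linear image of the cone $\mathcal V_0$ of matrices of rank at most $r$.

Let $x=\bar Z/\|Z\|_F$, which is uniform on the sphere and independent of $\|Z\|_F$. Let $\delta(x)$ and $\delta_0(x)=\sum_{t>r}\sigma_t^2(x)$ be its squared distances from $\mathcal V$ and $\mathcal V_0$. As $\Phi_G(Z)=\|Z\|_F^2(1-\delta(x))$, it suffices to prove
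$$\Pr(\delta\ge\tau)\ge\Pr(\delta_0>\tau)\qquad(0<\tau<1). \tag{8}$$

Let $\mathcal P_k$ be the space of homogeneous complex polynomials of degree $k$ in the matrix entries, with the $L^2$ inner product on the sphere. Let $\mathcal I_k$ consist of those vanishing to order at least $\tau k$ at every point of $\mathcal V$. Its dimension does not depend on $G$.

For a subspace $\mathcal E\subseteq\mathcal P_k$, put $K_{\mathcal E}(x)=\sum_f|f(x)|^2$, summed over an orthonormal basis of $\mathcal E$. This function increases with $\mathcal E$ and has mean $\dim\mathcal E$.

Given $x$, choose unitary coordinates in which $e_1\in\mathcal V$ and $|x_1|^2=1-\delta(x)$. Then $\mathcal I_k$ lies in the span of the monomials $x^\alpha$ with $k-\alpha_1\ge\tau k$. The monomials, multiplied by $(\binom k\alpha\dim\mathcal P_k)^{1/2}$, are orthonormal. Therefore
$$K_{\mathcal I_k}(x)\le\dim\mathcal P_k\cdot\Pr\big(\mathrm{Bin}(k,\delta(x))\ge\tau k\big).$$
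Averaging over $x$ gives
$$\limsup_{k\to\infty}\frac{\dim\mathcal I_k}{\dim\mathcal P_k}\le\Pr(\delta\ge\tau).$$

To bound the dimension from below, we work with $\mathcal V_0$. By the Cauchy decomposition [20], $\mathcal P_k$ is a direct sum of irreducible $GL_C\times GL_C$ modules, one for each partition $\nu$ of $k$ into at most $C$ parts. The module for $\nu$ has dimension
$$\prod_{i<j}\Big(\frac{\nu_i-\nu_j+j-i}{j-i}\Big)^2.$$
It is generated by $\prod_iM_i^{\nu_i-\nu_{i+1}}$, where $M_i$ is the leading $i\times i$ minor. For $i>r$, the minor $M_i$ vanishes to order at least $i-r$ on $\mathcal V_0$, because its nonzero derivatives of lower order are, up to sign, minors of size above $r$. Since $\mathcal V_0$ is invariant, the whole module vanishes there to order at least $\sum_{i>r}\nu_i$.

Draw $\nu$ with probability proportional to its dimension. By Riemann summation, $\nu/k$ converges in law to the density proportional to $\prod_{i<j}(t_i-t_j)^2$ on the ordered simplex. By the complex Wishart density [21], this is the law of $(\sigma_i^2(x))_i$. Hence
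$$\liminf_{k\to\infty}\frac{\dim\mathcal I_k}{\dim\mathcal P_k}\ge\Pr(\delta_0>\tau),$$
which proves (8).

The asymptotic bound now follows from (F1). For the mean, apply the domination with $r=1$ to a block-diagonal $G$ consisting of $m$ all-ones blocks of order $C$. Then $\Phi_G$ is a sum of $m$ independent copies of $\sigma_1^2(Z)$. Letting $m\to\infty$, the law of large numbers and (F1) give $\mathbb E\sigma_1^2(Z)\le4C$. ∎

## V. Benefits and Limitations

We report no experiments. The comparisons below follow from Section IV.

### A. Channel Uses and Noise

Under i.i.d. Rayleigh fading and for large $C$, a small contraction factor $\lambda$ costs asymptotically $\lambda^{-2}$ channel uses. A regular wired expander needs asymptotically $4\lambda^{-2}$ neighbours per node.

For CWFL, the worst-case count of $C+C(C-1)$ uses per round becomes $C+r$. Each head spends at most the energy of one transmission at power $P$, and its noise variance is at most $N_0/(PC)$. Up to a factor $1-1/C$, this is the noise of uniform averaging over orthogonal unit-gain links.

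### B. Half-duplex Heads and Reciprocal Channels

Split the heads into $m\ge3$ equal groups. Under i.i.d. Rayleigh fading, the channel from one group to another is Ginibre, even if $h_{ij}=h_{ji}$. Run Algorithm 1 on each ordered pair of groups in turn, and give each resulting block the weight $1/(m-1)$. No head transmits and receives at the same time.

The result is a mixing matrix. It acts as $-1/(m-1)$ on zero-sum vectors that are constant on each group. On vectors that sum to zero within each group, its norm is at most the largest contraction factor of a block. Any fixed contraction therefore still costs a number of uses, $m(m-1)r$, that does not depend on $C$.

### C. Scope

The sharp constant is proved for full-duplex heads, independent channel directions and the linear schemes (1). We do not determine it in the settings of Section V-B. Relaying through one head would give the average in two uses, but that head would be the server that CWFL removes.

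Theorem 2(b) concerns weights that are real as received. By sending one real parameter per symbol and discarding imaginary parts, the heads can implement the signed real matrix $\operatorname{Re}W$ at twice the cost, and $\lambda(\operatorname{Re}W)\le\lambda(W)$.

Algorithm 1 requires knowledge of $H$, whose acquisition we have not counted. Our constant $r_0$ is large, so the result makes no claim about the three or four heads in the experiments of [1].

## VI. Conclusions

Cluster-heads can apply an exact mixing matrix with a fixed spectral gap in a number of channel uses that does not grow with the network. Under i.i.d. Rayleigh fading, the optimal contraction with $r$ uses is asymptotic to $1/\sqrt r$, and path losses of bounded dynamic range cannot improve it. Aligning the signals to real weights raises the cost of a fixed gap to $\Theta(C)$ uses. The exact optimum for small $r$ remains open.
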